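\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\Sp{{\mathbb S}}
\newcommand\Normal{{\mathcal N}}
\newcommand\cE{{\mathcal E}}
\newcommand\cG{{\mathcal G}}
\newcommand\cO{{\mathcal O}}
\newcommand\cR{{\mathcal R}}
\newcommand\cU{{\mathcal U}}
\newcommand\cW{{\mathcal W}}
\newcommand\cZ{{\mathcal Z}}
\newcommand\dto{\overset{d}{\to }}
\newcommand\one{{\bf 1}}
\newcommand\eps{\varepsilon}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

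\title{Beta ensembles and point vortices in the collapse regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For negative $\beta$, the $N$ particles of a log-gas in $\R^d$ attract each other, and the partition function diverges at $\beta N=-2d$. We describe the gas at $\beta=-2d/(N+t_N)$, where $t_N=o(N)$ and $t_N\to t\in(0,\infty]$. Two models are treated. The first, in any dimension, has a confining potential with a unique non-degenerate minimum; it includes beta Laguerre ensembles with $\alpha>0$. The second is the point vortex gas in a non-degenerate smooth planar domain of the first kind, such as the disc. We show that the gas contracts to a core with profile proportional to $(1+|z|^2)^{-d}$, and we determine the width of the core. In the critical window $t<\infty$, the core remains random in the limit: after rescaling, its centre is Gaussian and a power of its width is an independent gamma variable. In dimension one, and for vortices, the particles left outside the core form a Cox process. In the same window we obtain Gaussian fluctuations around the profile.
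\end{abstract}

\section{Introduction}

For $\alpha>-1$ and $\beta>0$, the scaled beta Laguerre ensemble is the law of $N$ points whose density is proportional to
\begin{equation}\label{bLE}
	\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N x_i^\alpha e^{-x_i},\quad (x_i>0).
\end{equation}
Trinh and Trinh \cite{TT} proved that when $\beta N\to 2c\in(0,\infty)$, the empirical distribution converges, with Gaussian fluctuations, to the spectral measure $\mu_{\alpha,c}$ of $B_{\alpha,c}B_{\alpha,c}^t$, where
\[
	B_{\alpha,c}=\begin{pmatrix}
		\sqrt{\alpha+c+1}\\
		\sqrt{c+1}&\sqrt{\alpha+c+2}\\
		&\ddots&\ddots
	\end{pmatrix}.
\]
This is the orthogonality measure of associated Laguerre polynomials \cite{ILV}; see also \cite{ABMV}. Now let $\alpha>0$. The matrix makes sense for all $c>-1$, and at $c=-1$ its spectral measure degenerates to $\delta_\alpha$. The value $\beta N=-2$ is also the exact point at which \eqref{bLE} ceases to be integrable. The global regime therefore has an endpoint at negative temperature, where the particles collapse.

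The same endpoint occurs for log-gases in $\R^d$ at $\beta N=-2d$. For $d=2$ it is the inverse temperature $-8\pi$ in Onsager's theory of point vortices \cite{Onsager}, and the critical mass of the Keller--Segel model. For fixed $\beta N>-2d$, the mean field limit is well understood \cite{CLMP92,Kiessling,Berman}. Fluctuations, propagation of chaos and bounds on partition functions for attractive gases are studied in \cite{BG,CRS,DRG}. The approach to the threshold has been analysed for the mean field equation, that is, after the limit $N\to\infty$ \cite{NS,CLMP95,CCL,BL}. We know of no earlier description of the particle system when $N\to\infty$ and $\beta N\to-2d$ together. There are two obstacles. The free energy becomes degenerate along a non-compact group of symmetries, and the Gibbs weight has no spare integrability.

The aim of this paper is to give such a description. We consider the probability density on $(\R^d)^N$ proportional to
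\begin{equation}\label{gas}
	\prod_{i<j}|x_i-x_j|^{\beta}\,W(x_1,\dots,x_N),\qquad \beta=-\frac{2d}{N+t_N},\quad t_N>0,
\end{equation}
in each of the following two models.

\medskip
\noindent{\bf (I) External potential, $d\ge1$.} Here $W=\prod_i e^{-V(x_i)}$ for a measurable function $V\colon\R^d\to[0,\infty]$. We assume that $V(x_0)=0$, that $V$ is $C^2$ near $x_0$ with $\Lambda:=\Hess V(x_0)$ positive definite, and that
\[
	\inf_{|x-x_0|\ge r}V(x)>0\quad\text{for all } r>0,\qquad \liminf_{|x|\to\infty}\frac{V(x)}{\log|x|}>0.
\]
Put $w_*=e^{-V}$.

\medskip
\noindent{\bf (II) Point vortices, $d=2$.} Let $\Omega$ be a bounded smooth domain with Dirichlet Green function $G_\Omega(x,x')=-\log|x-x'|+\gamma(x,x')$ and Robin function $R(x)=\gamma(x,x)$. Here
\[
	W=\exp\Big(-\frac\beta2\sum_{i,j}\gamma(x_i,x_j)\Big)\prod_i\one_\Omega(x_i),
\]
so that \eqref{gas} is the Gibbs measure of the vortex Hamiltonian $\sum_{i<j}G_\Omega(x_i,x_j)+\frac12\sum_iR(x_i)$. We assume that $R$ has a unique maximum point $x_0$, and that $\Lambda:=-2\Hess R(x_0)$ is positive definite. With $w_*(x)=e^{4(\gamma(x_0,x)-R(x_0))}\one_\Omega(x)$, we assume further that
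\begin{equation}\label{A-vortex}
	\lim_{r\downarrow0}\frac1\pi\int_{|x-x_0|>r}\frac{1-w_*(x)}{|x-x_0|^4}\,dx>0,
\end{equation}
and that every probability density $\varrho$ on $\Omega$ with finite entropy satisfies
\begin{equation}\label{first-kind}
	\int\varrho\log\varrho-2\iint G_\Omega(x,x')\varrho(x)\varrho(x')\,dx\,dx'>-1-\log\pi-2R(x_0).
\end{equation}
Condition \eqref{first-kind} says that $\Omega$ is of the first kind in the terminology of \cite{CLMP95}. Its close relation to the sign of the integral in \eqref{A-vortex} is the subject of \cite{CCL,BL}. The disc satisfies all these assumptions (Remark~\ref{rem:examples}).

\medskip
The shape of the collapsing gas is given by the probability densities
\[
	U_{a,\lambda}(x)=c_d\Big(\frac{\lambda}{\lambda^2+|x-a|^2}\Big)^d,\qquad a\in\R^d,\ \lambda>0,
\]
where $c_1=c_2=1/\pi$. We define the \emph{centre} $a_N$ and the \emph{width} $\lambda_N$ of a configuration as the unique maximizer of $\prod_iU_{a,\lambda}(x_i)$; this is the conformal barycentre of \cite{DE}. Let
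\[
	\hat L_N=\frac1N\sum_{i=1}^N\delta_{(x_i-a_N)/\lambda_N}.
\]
Finally, put $k=\min(d,2)$, and define a function $\varphi$, for small $\lambda$, and a constant $A>0$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
Model & $\varphi(\lambda)$ & $A$\\ \hline
(I), $d=1$ & $\lambda$ & $\pi^{-1}\int_\R(1-w_*(x))(x-x_0)^{-2}dx$\\
(I), $d=2$ & $\lambda^2\log\lambda^{-2}$ & $(\tr\Lambda)/4$\\
(I), $d\ge3$ & $\lambda^2$ & $(\tr\Lambda)/(2d-4)$\\
(II) & $\lambda^2$ & the limit in \eqref{A-vortex}
\end{tabular}
\end{center}

\begin{theorem}[Convergence to a limit distribution]\label{thm:main}
Consider model {\rm(I)} or {\rm(II)}, with $t_N/N\to0$ and $t_N\to t\in(0,\infty]$. Then \eqref{gas} is integrable for large $N$. In probability, $a_N\to x_0$, $\lambda_N\to0$, and $\hat L_N$ converges weakly to $U_{0,1}(z)dz$. Moreover, the following hold.
\begin{itemize}
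	\item[\rm(i)] If $t=\infty$, then $NA\varphi(\lambda_N)/t_N\to d/k$ in probability.
	\item[\rm(ii)] If $t<\infty$, then
	\[
		\big(\sqrt N(a_N-x_0),\ NA\varphi(\lambda_N)\big)\dto(Z,\Gamma),
	\]
	where $Z\sim\Normal(0,\Lambda^{-1})$, and $\Gamma$ is an independent gamma variable with shape $dt/k$ and scale $1$.
	\item[\rm(iii)] Let $t<\infty$. In model {\rm(I)} with $d=1$, and in model {\rm(II)}, the point process $\sum_i\delta_{x_i}$ converges in distribution, vaguely on $\R^d\setminus\{x_0\}$ and jointly with the variables in {\rm(ii)}. Given $(Z,\Gamma)$, the limit is a Poisson process with intensity
	\[
		\frac{\Gamma}{\pi A}\,\frac{w_*(x)}{|x-x_0|^{2d}}\,dx.
	\]
	In model {\rm(I)} with $d\ge2$, $\max_i|x_i-x_0|\to0$ in probability.
\end{itemize}
\end{theorem}

Thus the width is asymptotically deterministic when $\beta N+2d\gg1/N$, and it is random when $\beta N+2d$ is of order $1/N$. In this critical window the core of model (I) has width of order $N^{-1}$ for $d=1$, $(N\log N)^{-1/2}$ for $d=2$, and $N^{-1/2}$ for $d\ge3$. In the first two cases the core is much narrower than the fluctuations of its own position.

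Let $\sigma$ be the uniform probability measure on the unit sphere $\Sp\subset\R^{d+1}$. It is the image of $U_{0,1}(z)dz$ under the inverse stereographic projection
\[
	\Pi(z)=\frac{(2z,\ |z|^2-1)}{1+|z|^2}.
\]
We write $\|\cdot\|_q$ for the norm of $L^q(\sigma)$, $f_\ell$ for the projection of $f$ onto spherical harmonics of degree $\ell$, and $\bra{\mu,f}=\int f\,d\mu$.

\begin{theorem}[Gaussian fluctuations around the limit]\label{thm:CLT}
Consider model {\rm(I)} or {\rm(II)}, with $t_N\to t\in(0,\infty)$. Then for $f\in C^1(\Sp)$,
\[
	\sqrt N\big(\bra{\hat L_N,f\circ\Pi}-\bra{\sigma,f}\big)\dto\Normal\Big(0,\ \sum_{\ell\ge2}\frac{\|f_\ell\|_2^2}{1-\kappa_\ell}\Big),\qquad \kappa_\ell=\binom{\ell+d-1}{d}^{-1}.
\]
The convergence holds jointly with that in Theorem~{\rm\ref{thm:main}(ii), (iii)}, and this limit is independent of the limits there.
\end{theorem}

\begin{corollary}\label{cor:Laguerre}
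Consider the ensemble \eqref{bLE} with fixed $\alpha>0$ and $\beta=-2/(N+t)$, where $t>0$ is fixed. Then $\hat L_N$ converges in probability to the standard Cauchy distribution, and $\sqrt N(a_N-\alpha)\dto\Normal(0,\alpha)$. The variable $N\lambda_N$ converges in distribution to a gamma variable with shape $t$ and scale $\pi\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$.
\end{corollary}

We do not treat collapse onto the hard edge ($\alpha\le0$), or domains for which \eqref{A-vortex} or \eqref{first-kind} fails.

For the proof, we separate the centre and the width from the other degrees of freedom by a gauge fixing of Faddeev--Popov type. What remains is a gas on $\Sp$ whose centre of mass is close to the origin. The main estimate, Theorem~\ref{thm:sphere}, shows that in the critical window its density with respect to \emph{independent} uniform points is bounded in $L^p$ for some $p>1$, uniformly in $N$. That a constraint on the centre of mass improves integrability goes back to Aubin \cite{Aubin}; Andreasson, Berman and Svensson \cite{ABS} use it to break the M\"obius symmetry of particles on the two-sphere. We also borrow the splitting of the kernel into a regular part and a small singular part, as in \cite{GR,DRG}, and the use of martingales for exponential moments of pair sums, as in \cite{LLN}.

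Section~2 contains the reduction to the sphere and the estimates there. Theorem~\ref{thm:main} is proved in Section~3, and Theorem~\ref{thm:CLT} in Section~4.

\section{Conformal model and estimates on the sphere}

From now on $t_N=o(N)$ and $N$ is large. Constants $C,c>0$ do not depend on $N$. We put
\[
	\tau=\frac N{N+t_N},\qquad \eps=\frac{t_N+1}{N+t_N},\qquad t'=N\eps-1=\frac{(N-1)t_N}{N+t_N},
\]
so that $\tau\to1$, $\eps\to0$ and $t'/t_N\to1$. The symbol $\Ex$ refers to independent points $y_1,\dots,y_N$ with law $\sigma$, and $\Ex_\rho$, $\Prob_\rho$ refer to independent points with law $\rho\,d\sigma$. We write $z_i=\Pi^{-1}(y_i)$, $L_N=N^{-1}\sum_i\delta_{y_i}$, and
\[
	\cG=\Big\{\Big|\sum_iy_i\Big|\le2\sqrt N\Big\}.
\]

\subsection{Separating the centre and the width}

Regard $(a,\lambda)$ as a point of hyperbolic space, with metric $\lambda^{-2}(|da|^2+d\lambda^2)$ and volume $\lambda^{-d-1}da\,d\lambda$. For distinct points $x_1,\dots,x_N$, let
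\[
	b_x(a,\lambda)=\sum_{i}\log\frac{\lambda^2+|x_i-a|^2}{\lambda}.
\]
Maximizing $\prod_iU_{a,\lambda}(x_i)$ amounts to minimizing $b_x$, which is a sum of Busemann functions. In the orthonormal frame $(\lambda\partial_a,\lambda\partial_\lambda)$,
\begin{equation}\label{Busemann}
	\nabla b_x=-\sum_iy_i,\qquad \Hess b_x=\sum_i(\mathrm{Id}-y_i\otimes y_i),\qquad y_i=\Pi\Big(\frac{x_i-a}\lambda\Big).
\end{equation}
Let $\Delta(x)$ be the volume of $\{|\nabla b_x|\le2\sqrt N\}$, and let $J=N^{-(d+1)/2}/\Delta$. Translations and dilations act as hyperbolic isometries, so they leave $\Delta$ and $J$ invariant.

\begin{lemma}\label{lem:gauge}
For $N\ge8$, the function $b_x$ has a unique minimizer, and $0<J\le C$. Suppose that $y\in\cG$, and that $\theta=\|N^{-1}\sum_iy_i\otimes y_i-\mathrm{Id}/(d+1)\|$ and $1/N$ are small enough. Then the minimizer of $b_z$ is within distance $CN^{-1/2}$ of $(0,1)$, and $J(z)=J_\infty+O(\theta+N^{-1/2})$ for a constant $J_\infty>0$.
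\end{lemma}

\begin{proof}
At most two of the $y_i$ lie on any line through the origin, so $b_x$ is strictly convex along geodesics. At distance $s$ from $(0,1)$, all but at most one of the summands exceed $s-C(x)$, and the remaining one exceeds $-s-C(x)$. Hence there is a unique minimizer, and by convexity $\liminf|\nabla b_x|\ge N-2>2\sqrt N$ at infinity. Thus $\Delta<\infty$. Since $\|\Hess b_x\|\le N$, the set defining $\Delta$ contains the ball of radius $2N^{-1/2}$ about the minimizer. This gives $J\le C$.

By \eqref{Busemann}, $N^{-1}\Hess b_z=\frac d{d+1}\mathrm{Id}+O(\theta+s)$ within distance $s$ of $(0,1)$. On $\cG$ we have $|\nabla b_z(0,1)|\le2\sqrt N$, which locates the minimizer. Along a geodesic issued from the minimizer, the derivative of $b_z$ increases. Therefore $\{|\nabla b_z|\le2\sqrt N\}$ lies between two concentric balls whose radii are $\frac{2(d+1)}{d\sqrt N}(1+O(\theta+N^{-1/2}))$.
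\end{proof}

Let $K(y,y')=-2d\log|y-y'|+const$, with the constant chosen so that $\bra{\sigma,K(y,\cdot)}=0$. Let $\mathbf n=\Pi(\infty)$, and define
\begin{equation}\label{D}
	H=\frac1N\sum_{i<j}K(y_i,y_j),\qquad D=\one_\cG\,J(z)\exp\Big(\tau H+\eps\sum_iK(y_i,\mathbf n)\Big).
\end{equation}

\begin{lemma}\label{lem:model}
Up to a positive constant, the measure with density \eqref{gas} is the image of
\begin{equation}\label{model}
	\lambda^{dt'-1}\,D(y)\,W(a+\lambda z_1,\dots,a+\lambda z_N)\,da\,d\lambda\,\sigma^{\otimes N}(dy)
\end{equation}
under the map $x_i=a+\lambda z_i$.
\end{lemma}

\begin{proof}
Multiply \eqref{gas} by
\[
	1=\Delta(x)^{-1}\int\one\{|\nabla b_x(a,\lambda)|\le2\sqrt N\}\,\lambda^{-d-1}da\,d\lambda,
\]
and substitute $x_i=a+\lambda z_i$. The indicator becomes $\one_\cG$, and $\Delta(x)=\Delta(z)$. Since $d+\beta(N-1)/2=d\eps$, scaling produces the factor $\lambda^{dN\eps}$. Next, $dz=const\times(1+|z|^2)^d\sigma(dy)$ and
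\begin{equation}\label{chordal}
	|y-y'|^2=\frac{4|z-z'|^2}{(1+|z|^2)(1+|z'|^2)},\qquad |y-\mathbf n|^2=\frac4{1+|z|^2}.
\end{equation}
So $\prod_{i<j}|z_i-z_j|^\beta\prod_idz_i$ is a constant multiple of $\prod_{i<j}|y_i-y_j|^\beta\prod_i|y_i-\mathbf n|^{-2d\eps}\sigma(dy_i)$. This is the exponential factor in \eqref{D}.
\end{proof}

\subsection{The logarithmic kernel}

For a measure $\mu$ on $\Sp$, write $K\mu=\int K(\cdot,y)\mu(dy)$ and $\cE(\mu)=\frac12\bra{\mu,K\mu}$. Let $\Ent(\mu)$ be the entropy of a probability measure $\mu$ relative to $\sigma$. We call $\mu$ \emph{centred} if $\int y\,d\mu=0$. We need the logarithmic Hardy--Littlewood--Sobolev inequality.

\begin{lemma}[\cite{Beckner,CL}]\label{lem:HLS}
The operator with kernel $K$ acts on spherical harmonics of degree $\ell\ge1$ as multiplication by $\kappa_\ell$. If $\Ent(\mu)<\infty$, then $\cE(\mu)\le\Ent(\mu)$. Equality holds only if $d\mu/d\sigma$ is proportional to $|y-\xi|^{-2d}$ for some $|\xi|<1$.
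\end{lemma}

Note that $\kappa_1=1$ and $0<\kappa_\ell\le1/2$ for $\ell\ge2$, and that $\sigma$ is the only centred extremizer. The next lemma shows that centring provides spare integrability.

\begin{lemma}\label{lem:crude}
We have $\Ex[e^{3H/2};\,|\sum_iy_i|\le N/10]\le C^N$. Consequently $\frac32\cE(\mu)\le\Ent(\mu)+C$ for every centred $\mu$ with finite entropy.
\end{lemma}

\begin{proof}
Partition $\Sp$ into finitely many cells of diameter at most $1/5$ whose boundaries are null sets, and apply a uniformly random rotation to the partition. There is $r>0$ such that two points at distance at most $r$ fall in the same cell with probability at least $19/20$. Put $g_{ij}=\log(2/|y_i-y_j|)\ge0$. Then
\[
	\tfrac32K(y_i,y_j)\le C+s\,g_{ij}\,\Prob(y_i,y_j\text{ lie in the same cell}),\qquad s=60d/19,
\]
where the probability refers to the rotation. By Jensen's inequality, it is enough to bound the expectation of $\exp(\frac sN\sum g_{ij})$ for a fixed partition, the sum running over pairs in the same cell.

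There are at most $C^N$ assignments of points to cells. Suppose that a cell contains $n$ points. Taking the scalar product of $\sum_iy_i$ with one of them gives $0.98n-(N-n)\le N/10$, so $n\le3N/5$. For these $n$ points, as in \cite{CLMP92}, convexity gives
\[
	\exp\Big(\frac sN\sum_{i<j}g_{ij}\Big)\le\frac1n\sum_i\prod_{j\ne i}\exp\Big(\frac{sn}{2N}g_{ij}\Big).
\]
Since $sn/(2N)\le18d/19<d$, the integral of the right side over $\Sp^n$ is at most $C^n$. This proves the first claim.

For the second, let $d\mu=\rho\,d\sigma$ and $\delta>0$. By the law of large numbers, the event
\[
	\Big|\sum_iy_i\Big|\le\frac N{10},\qquad H\ge N(\cE(\mu)-\delta),\qquad\sum_i\log\rho(y_i)\le N(\Ent(\mu)+\delta)
\]
has $\Prob_\rho$-probability tending to one. Its contribution to the expectation in the first claim is thus at least $\frac12\exp(N(\frac32\cE(\mu)-\Ent(\mu)-3\delta))$.
\end{proof}

Let $P_L$ be the Markov operator on $\Sp$ with kernel proportional to $(1+y\cdot y')^L$. Its eigenvalues lie in $[0,1]$ and vanish in degrees above $L$, and it is an approximate identity. Put $K_L=P_LK$ and $K'_L=K-K_L$. Define $\cE_L$ from $K_L$, and $H'_L$ from $K_L'$, in the same way as $\cE$ and $H$. Then $0\le\cE_L\le\cE$, and
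\[
	\delta_L:=\|K'_L(y,\cdot)\|_4\to0\quad\text{as } L\to\infty.
\]
A measure of mass at most one is called \emph{$(\eta,r)$-spread} if it gives mass at most $\eta$ to every ball of radius $r$.

\begin{lemma}\label{lem:remainder}
Let $M\ge1$, $\eta=1/(32M)$ and $r>0$. There is $C_1$, independent of $L$, such that every $(\eta,r)$-spread measure $\mu$ satisfies
\begin{equation}\label{one-step}
	\bra{\sigma,e^{2MK'_L\mu}}\le\exp(C_1\|K'_L\mu\|_4^2).
\end{equation}
If $L$ is large enough, then $\Ex[e^{MH'_L};\,L_N\text{ is $(\eta,r)$-spread}]\le2$ for all $N$.
\end{lemma}

\begin{proof}
Cover $\Sp$ by finitely many balls of radius $r/2$. On each of them,
\[
	|K\mu(y)|\le C(r)+2d\int_B\log\frac2{|y-y'|}\,\mu(dy'),
\]
where $B$ is the concentric ball of radius $r$. Since $8M\cdot2d\,\mu(B)\le d/2$, Jensen's inequality gives $\bra{\sigma,e^{8M|K\mu|}}\le C(M,r)$. As $P_L$ is Markov and preserves $\sigma$, it follows that $\bra{\sigma,e^{4M|K'_L\mu|}}\le C(M,r)$. Now \eqref{one-step} follows from $\bra{\sigma,K'_L\mu}=0$, the bound $e^u\le1+u+\frac12u^2e^{|u|}$, and the Cauchy--Schwarz inequality.

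Let $\mu_j=N^{-1}\sum_{i<j}\delta_{y_i}$, and define
\[
	Y_j=M\,K'_L\mu_j(y_j)\,\one\{\mu_j\text{ is spread}\},\qquad X_j=\sqrt N\,\|K'_L\mu_j\|_4.
\]
If $L_N$ is spread, then $MH'_L=\sum_jY_j$. By \eqref{one-step} and successive conditioning,
\[
	\Ex\exp\Big(2\sum_jY_j-\frac{C_1}N\sum_jX_j^2\Big)\le1.
\]
The inequalities of Cauchy--Schwarz and Jensen then give
\[
	\Ex e^{\sum_jY_j}\le\max_j\big(\Ex e^{C_1X_j^2}\big)^{1/2}.
\]
The functions $K'_L(y_i,\cdot)$ are independent and have mean zero, so $\Ex X_j^4\le3\delta_L^4$. Changing one point changes $X_j$ by at most $2\delta_L/\sqrt N$. By the bounded differences inequality, $\Prob(X_j\ge2\delta_L+s)\le\exp(-s^2/(2\delta_L^2))$. Hence $\Ex e^{C_1X_j^2}\le4$ once $\delta_L$ is small.
\end{proof}

Define $I(\mu)=\Ent(\mu)-\cE(\mu)$ if $\mu$ is centred and has finite entropy, and $I(\mu)=\infty$ otherwise.

\begin{lemma}\label{lem:rate}
The function $I$ is non-negative and weakly lower semicontinuous, and it vanishes only at $\sigma$.
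\end{lemma}

\begin{proof}
In view of Lemma~\ref{lem:HLS}, only semicontinuity needs proof. By Lemma~\ref{lem:crude}, $\Ent\le3I+C$. So it suffices to show that $\cE$ is continuous on each set $\{\Ent\le B\}$. Given $M$, there is $r$ such that all measures in this set are $(1/(32M),r)$-spread. The entropy inequality and \eqref{one-step} give
\[
	0\le\cE(\mu)-\cE_L(\mu)=\frac12\bra{\mu,K'_L\mu}\le\frac{B+C_1\delta_L^2}{4M}.
\]
Letting $L\to\infty$ and then $M\to\infty$, we see that the continuous functions $\cE_L$ converge uniformly to $\cE$ on this set.
\end{proof}

\subsection{Comparison with independent points}

\begin{theorem}\label{thm:sphere}
Fix $C_0\ge1$. Below, $w\colon\Sp\to[0,C_0]$ is measurable and may depend on $N$.
\begin{itemize}
	\item[\rm(i)] For every bounded upper semicontinuous function $\Psi$ on the space of probability measures on $\Sp$,
	\[
		\limsup_{N\to\infty}\frac1N\log\Ex[De^{N\Psi(L_N)}]\le\max(\Psi-I).
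	\]
	\item[\rm(ii)] For every open neighbourhood $\cU$ of $\sigma$, there are $c,\delta>0$ such that $\Ex[D\prod_iw(y_i);L_N\notin\cU]\le e^{-cN}$ whenever $\|w-1\|_1\le\delta$.
	\item[\rm(iii)] There is $p>1$ such that $\Ex[D^p]\le Ce^{CN\eps^2}$.
	\item[\rm(iv)] For every $\vartheta>0$, there are $C,\delta>0$ such that, whenever $\|w-1\|_1\le\delta$,
	\[
		\Ex\Big[D\prod_iw(y_i)\Big]\le C\bra{\sigma,w}^N\exp\big(CN\eps^2+\vartheta N\|w-1\|_2^2+CN\|w-1\|_1^2\big).
	\]
\end{itemize}
\end{theorem}

\begin{proof}
We begin with two consequences of the preceding lemmas. The function $K(\cdot,\mathbf n)$ has mean zero and some finite exponential moment. So for each fixed $q$, the $L^q$ norm of $\exp(\eps\sum_iK(y_i,\mathbf n))$ is at most $e^{C_qN\eps^2}$. Using $e^{\tau u}\le1+e^u$, H\"older's inequality and Lemma~\ref{lem:crude}, we get
\begin{equation}\label{crude-D}
	\Ex[D^{5/4}]\le C^N.
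\end{equation}
Next, $\tau(H-H'_L)\le N\cE_L(L_N)$, because $K_L$ is positive semi-definite. Apply Lemma~\ref{lem:remainder} with $2M$ in place of $M$. We find that for $M\ge1$, $\eta=1/(64M)$ and any $r>0$, there are $L$ and a random variable $T$ with
\begin{equation}\label{factor}
	D\,\one\{L_N\text{ is $(\eta,r)$-spread}\}\le\one_\cG\,e^{N\cE_L(L_N)}\,T,\qquad(\Ex T^M)^{1/M}\le Ce^{CN\eps^2}.
\end{equation}

(i) Let $1<p<5/4$, and let $M$ be the conjugate exponent. Every ball of radius $r$ lies in one of finitely many balls $B_{2r}$ of radius $2r$. Hence $L_N$ fails to be spread with probability at most $C(r)2^N\sigma(B_{2r})^{\eta N}$. By \eqref{crude-D}, the contribution of this event has an exponential rate which tends to $-\infty$ as $r\to0$.

On the complementary event we use \eqref{factor}, H\"older's inequality, and the upper bound of Sanov and Varadhan. Since $\int y\,dL_N\to0$ uniformly on $\cG$, the rate is at most
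\[
	\frac1p\sup_{\mu\text{ centred}}\big(p\Psi+p\cE_L-\Ent\big)\le\sup\Big(\Psi-\frac{3-2p}pI\Big)+C(p-1).
\]
Here we used $\cE_L\le\cE\le2I+C$, which follows from Lemma~\ref{lem:crude}. Let $r\downarrow0$ and then $p\downarrow1$. The supremum of $\Psi-I$ is attained, by compactness and Lemma~\ref{lem:rate}.

(ii) Part (i) with $\Psi=-\one_\cU$ shows that $\Ex[D;L_N\notin\cU]$ is exponentially small. Interpolating with \eqref{crude-D}, we find $p>1$, depending on $\cU$, such that
\begin{equation}\label{far}
	\Ex[D^p;L_N\notin\cU]\le e^{-cN}.
\end{equation}
The claim follows from H\"older's inequality and the bound $\bra{\sigma,w^q}\le1+C_q\|w-1\|_1$.

(iii) Given $M$, choose $r$ with $\sigma(B_{2r})<\eta$. The spread measures then contain a neighbourhood of $\sigma$. Take $L$ from \eqref{factor}, and let $\Phi$ be the vector formed by an orthonormal basis of the harmonics of degrees $1,\dots,L$. For a small $\delta_0$, let $\cU$ be an open neighbourhood of $\sigma$ consisting of spread measures with $|\bra{\mu,\Phi}|<\delta_0$. We claim that for probability densities $\rho$ with $\|\rho-1\|_1\le\delta_0$,
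\begin{equation}\label{finite-rank}
	\Ex_\rho\big[e^{\frac32N\cE_L(L_N)};\,\cG,\,L_N\in\cU\big]\le Ce^{CN\|\rho-1\|_1^2}.
\end{equation}
Put $S=\sqrt N\bra{L_N,\Phi}$ and $S'=S-\Ex_\rho S$. On $\cG$, the components of $S$ of degree one are bounded. Since $\kappa_\ell\le1/2$ for $\ell\ge2$, we have on $\cG$
\[
	\tfrac32N\cE_L(L_N)\le C+\tfrac38|S|^2\le C+0.4|S'|^2+CN\|\rho-1\|_1^2.
\]
The covariance matrix of $S'$ is at most $(1+C\delta_0)\mathrm{Id}$, and $|S'|\le C\delta_0\sqrt N$ when $L_N\in\cU$. Apply Bernstein's inequality in each direction of a sufficiently fine finite net. For small $\delta_0$, it gives $\Prob_\rho(|S'|\ge s)\le Ce^{-0.45s^2}$ for $s\le C\delta_0\sqrt N$. This proves \eqref{finite-rank}.

Now take $M=6$ and $\rho=1$. Then \eqref{factor} and \eqref{finite-rank} give $\Ex[D^{6/5};L_N\in\cU]\le Ce^{CN\eps^2}$. Together with \eqref{far}, this proves (iii).

(iv) Let $1<p<3/2$ with $4(p-1)\le\vartheta$. Take $\cU$ as in (iii), with $M$ conjugate to $p$. By (ii), the contribution of $\{L_N\notin\cU\}$ is at most $\bra{\sigma,w}^N$ if $\delta$ is small. On $\{L_N\in\cU\}$ we use \eqref{factor}, H\"older's inequality, and \eqref{finite-rank} with $\rho=w^p/\bra{\sigma,w^p}$. This contribution is at most
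\[
	C\bra{\sigma,w^p}^{N/p}\exp(CN\eps^2+CN\|w-1\|_1^2).
\]
Finally, integrating $u^p\le(2-p)u+(p-1)u^2$ with $u=w/\bra{\sigma,w}$ gives
\[
	\bra{\sigma,w^p}\le\bra{\sigma,w}^p\big(1+4(p-1)\|w-1\|_2^2\big).\qedhere
\]
\end{proof}

Outside the critical window we also need a lower bound.

\begin{lemma}\label{lem:lower}
Let $t_N\to\infty$. Assume that $w=w_N\colon\Sp\to[0,C_0]$ satisfies $\|w-1\|_2^2=O(t_N/N)$ and $\|w-1\|_1^2=o(t_N/N)$. Then there are probability densities $\rho\le2w$, with $\|\rho-1\|_2\to0$, such that
\[
	\Ex\Big[D\prod_iw(y_i);F_N\Big]\ge e^{-o(t_N)}\bra{\sigma,w}^N
\]
for all events $F_N$ with $\Prob_\rho(F_N)\to1$.
\end{lemma}

\begin{proof}
The convex function $\xi\mapsto\log\bra{\sigma,we^{\xi\cdot y}}$ has gradient $O(\|w-1\|_1)$ at $0$, and its Hessian is bounded below on the unit ball. It therefore has a minimizer $\xi=O(\|w-1\|_1)$, and $\bra{\sigma,we^{\xi\cdot y}}^N\ge e^{-o(t_N)}\bra{\sigma,w}^N$. The density $\rho$ proportional to $we^{\xi\cdot y}$ is centred, and $\|\rho-1\|_2^2=O(t_N/N)$. The expectation in the statement equals
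\[
	\bra{\sigma,we^{\xi\cdot y}}^N\,\Ex_\rho\big[De^{-\xi\cdot\sum_iy_i};F_N\big].
\]
Since $\Ex_\rho|\sum_iy_i|^2=N$, we have $\Prob_\rho(\cG)\ge3/4$. On $\cG$, $\xi\cdot\sum_iy_i=o(t_N)$, and $J\to J_\infty$ in probability by Lemma~\ref{lem:gauge}. The variable $H$ has non-negative mean, and its variance is $O(1+N\|\rho-1\|_2^2)=O(t_N)$. The mean and the standard deviation of $\eps\sum_iK(y_i,\mathbf n)$ are both $o(t_N)$. By Chebyshev's inequality, the integrand is at least $e^{-o(t_N)}$ on a subset of $F_N$ of probability at least $1/2$.
\end{proof}

\section{Convergence to a limit distribution}

We translate so that $x_0=0$, and we work with the measure \eqref{model}. Its total mass is
\[
	\cZ_N=\iint\lambda^{dt'-1}\,\Ex[DW]\,da\,d\lambda,
\]
where $W$ is evaluated at $x_i=a+\lambda z_i$.

\subsection{The cost of a small core}

In model (I), put $w_a=e^{-V}$ and $\cR=0$. In model (II), we multiply $W$ by a constant so that
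\[
	W=\exp\Big(\frac{2\tau}N\sum_{i,j}\big(\gamma(x_i,x_j)-R(0)\big)\Big)\prod_i\one_\Omega(x_i).
\]
Let $\omega_x$ be the harmonic measure of $\Omega$ seen from $x$. By balayage,
\[
	\gamma(x,x')=\int\log|u-x'|\,\omega_x(du)=\iint\log|u-u'|\,\omega_x(du)\,\omega_{x'}(du').
\]
For $a\in\Omega$ near $0$, regard $e(x)=\omega_x-\omega_a$ as a vector in the Hilbert space of neutral charges with finite logarithmic energy. The scalar product of $e(x)$ and $e(x')$ is $\gamma(a,x)+\gamma(a,x')-\gamma(x,x')-R(a)$. Put
\[
	w_a(x)=e^{\tau(4\gamma(a,x)-2R(a)-2R(0))}\one_\Omega(x),\qquad \cR=\frac{2\tau}N\Big\|\sum_ie(x_i)\Big\|^2.
\]
In both models, the function $w(y)=w_a(a+\lambda\Pi^{-1}(y))$ is bounded uniformly for $a$ near $0$, and
\begin{equation}\label{product}
	W=e^{-\cR}\prod_iw(y_i),\qquad\cR\ge0.
\end{equation}

\begin{lemma}\label{lem:cost}
Let $h(a,\lambda)=\frac12a\cdot\Lambda a+A\varphi(\lambda)$. As $(a,\lambda,\tau)\to(0,0,1)$,
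\[
	1-\bra{\sigma,w}=(1+o(1))h,\qquad\|w-1\|_2^2=O(h),\qquad\|w-1\|_1^2=o(h).
\]
\end{lemma}

\begin{proof}
\emph{Model {\rm(I)}.} Since $0\le w\le1$, the first assertion implies the other two. Let $F=1-e^{-V}$ and $F_a(x)=\frac12(F(a+x)+F(a-x))-F(a)$. Then
\[
	1-\bra{\sigma,w}=F(a)+\int F_a\,U_{0,\lambda},\qquad F(a)=\tfrac12a\cdot\Lambda a+o(|a|^2).
\]
Moreover, $|F_a(x)|\le C\min(|x|^2,1)$, and $F_a(x)=\frac12x\cdot\Lambda x+o(|x|^2)$ as $(a,x)\to0$.

If $d=1$, then $\lambda^{-1}\int F_aU_{0,\lambda}\to\pi^{-1}\int F(x)x^{-2}dx$, by the bound on $F_a$ and the continuity of translations in $L^1_{loc}$. If $d=2$, the region $|x|>r$ contributes $O_r(\lambda^2)$, while
\[
	\int_{|x|\le r}\tfrac12(x\cdot\Lambda x)\,U_{0,\lambda}\,dx=\tfrac14(\tr\Lambda)\lambda^2\log\lambda^{-2}+O_r(\lambda^2).
\]
If $d\ge3$, then $\int|z|^2U_{0,1}=d/(d-2)$, and dominated convergence applies.

\emph{Model {\rm(II)}.} Write $w_a=e^{2\tau(R(a)-R(0))}v_a$, where $v_a=e^{u_a}\one_\Omega$ and $u_a(x)=4\tau(\gamma(a,x)-R(a))$. The first factor is $1-(\frac12+o(1))a\cdot\Lambda a$. The function $u_a$ is harmonic and bounded, with $u_a(a)=0$ and $\nabla u_a(a)=2\tau\nabla R(a)=O(|a|)$. Hence
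\[
	|v_a(x)-1|\le C\min\big(1,\ |a||x-a|+|x-a|^2\big).
\]
Integrating against $U_{a,\lambda}$, we obtain
\begin{align*}
	\|w-1\|_2^2&\le C\big(|a|^4+|a|^2\lambda^2|\log\lambda|+\lambda^2\big),\\
	\|w-1\|_1&\le C\big(|a|^2+|a|\lambda+\lambda^2|\log\lambda|\big).
\end{align*}
These bounds give the last two assertions. For small $r$, the integral of $u_aU_{a,\lambda}$ over $|x-a|\le r$ vanishes by the mean value property. Since $|e^{u_a}-1-u_a|\le Cu_a^2$, this disc contributes $O(|a|^2\lambda^2|\log\lambda|+r^2\lambda^2)$ to $\int(1-v_a)U_{a,\lambda}$. The contribution of its complement, divided by $\lambda^2$, tends to $\pi^{-1}\int_{|x|>r}(1-w_*)|x|^{-4}dx$. Letting $r\downarrow0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:R}
In model {\rm(II)}, let $(a,\lambda)\to(0,0)$, and let $\rho\le2w$ be probability densities with $\|\rho-1\|_2\to0$. Then $\Ex_\rho\cR=o(1+N\lambda^2)$.
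\end{lemma}

\begin{proof}
Extend $e$ by zero outside $\Omega$, and view it as a function on $\Sp$. Then
\[
	\Ex_\rho\cR\le2\int\|e\|^2\rho\,d\sigma+2N\Big\|\int e\rho\,d\sigma\Big\|^2.
\]
The function $\|e(x)\|^2=2\gamma(a,x)-R(a)-R(x)$ is $O(|x-a|^2)$ near $a$. Elsewhere in $\Omega$ it is at most $C-\log\mathrm{dist}(x,\partial\Omega)$, which is integrable. So the first term is $O(\lambda^2|\log\lambda|)$, and $(\int\|e\|^{3/2}d\sigma)^{2/3}=O(\lambda)$. By the mean value property on a fixed small disc about $a$, $\|\int e\,d\sigma\|=O(\lambda^2)$. By H\"older's inequality, $\|\int e(\rho-1)d\sigma\|\le C\lambda\|\rho-1\|_3=o(\lambda)$.
\end{proof}

\subsection{Localization}

Neighbourhoods of $(0,0)$ are taken in $\R^d\times[0,\infty)$. Recall that $t'=o(N)$, and that $t'$ is bounded away from zero.

\begin{lemma}\label{lem:local}
\begin{itemize}
	\item[\rm(i)] For every $\vartheta>0$, there is a neighbourhood of $(0,0)$ on which
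	\[
		\Ex[DW]\le C\exp\big(CN\eps^2-(1-\vartheta)Nh(a,\lambda)\big).
	\]
	\item[\rm(ii)] For all open neighbourhoods $\cO$ of $(0,0)$ and $\cU$ of $\sigma$, the measure \eqref{model} gives mass at most $e^{-cN}$ to the set where $(a,\lambda)\notin\cO$ or $L_N\notin\cU$.
\end{itemize}
In particular, $\cZ_N<\infty$.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{product}, Theorem~\ref{thm:sphere}(iv) and Lemma~\ref{lem:cost}. In (ii) we may shrink $\cO$. The integral of $\lambda^{dt'-1}$ over a bounded set is at most $e^{o(N)}$. So Theorem~\ref{thm:sphere}(ii) handles the set where $(a,\lambda)\in\cO$ and $L_N\notin\cU$. It remains to consider $(a,\lambda)\notin\cO$.

Put $s=|a|+\lambda$. Since $U_{a,\lambda}(x)\le C(\lambda+|x-a|)^{-d}$, we have for large $s$
\begin{equation}\label{escape}
	\int_{|x|\le\sqrt s}U_{a,\lambda}\le Cs^{-d/2}.
\end{equation}

\emph{Model {\rm(I)}.} Let $q$ be conjugate to the exponent in Theorem~\ref{thm:sphere}(iii). Since $w^q\le w$, we have $\Ex[DW]\le e^{o(N)}\bra{\sigma,w}^{N/q}$. There is $r>0$ such that $U_{a,\lambda}$ gives mass at least $1/2$ to $\{|x|\ge r\}$ for all $(a,\lambda)\notin\cO$. Hence $\bra{\sigma,w}\le1-c$ there. By \eqref{escape} and the growth of $V$, also $\bra{\sigma,w}\le s^{-c}$ for large $s$. Integration over $(a,\lambda)$ gives the claim.

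\emph{Model {\rm(II)}.} Here $W\le C^N\prod_i\one_\Omega(x_i)$. By the same use of H\"older's inequality and \eqref{escape}, the region $s>B$ has exponentially small mass if $B$ is large. Let $\mathcal K$ be the compact set $\{s\le B\}\setminus\cO$.

Extend $\gamma$ by $-\infty$ outside $\Omega\times\Omega$, and let $\bar\gamma$ be its upper semicontinuous envelope. Then $\bar\gamma(a,a)=-\infty$ for $a\notin\Omega$, because $\omega_x\to\delta_a$ as $x\to a\in\partial\Omega$. For a probability measure $\mu$ on $\Sp$, put
\[
	\cW(a,\lambda,\mu)=2\iint\bar\gamma(a+\lambda z,a+\lambda z')\,\mu(dy)\mu(dy')-2R(0),
\]
where the integrand is read as $\sup\gamma$ if $y$ or $y'$ equals $\mathbf n$. This function is bounded above and jointly upper semicontinuous. So $\Psi(\mu)=\max(-1,\max_{\mathcal K}\cW(\cdot,\cdot,\mu))$ is bounded and upper semicontinuous, and $W\le e^{N\Psi(L_N)+o(N)}$ on $\mathcal K$. By Theorem~\ref{thm:sphere}(i), it suffices to show that $\cW(a,\lambda,\mu)<I(\mu)$ whenever $(a,\lambda)\in\mathcal K$ and $I(\mu)<\infty$.

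If $\lambda=0$, then $a\ne0$ and $\cW=2(\bar\gamma(a,a)-R(0))<0$. If $\lambda>0$ and $\cW>-\infty$, then $a+\lambda z$ has, under $\mu$, a density $\varrho$ on $\Omega$ with finite entropy. The mean of $\log|y-y'|$ on the two-sphere is $\log2-\frac12$, so \eqref{chordal} gives
\begin{equation}\label{deficit}
	\Ent(\mu)-\cE(\mu)=\int\varrho\log\varrho+2\iint\log|x-x'|\,\varrho(x)\varrho(x')\,dx\,dx'+1+\log\pi.
\end{equation}
The required inequality is now exactly \eqref{first-kind}.
\end{proof}

In both regimes below we show that $\cZ_N\ge e^{-o(N)}$. Lemma~\ref{lem:local}(ii) then implies that $(a,\lambda,L_N)\to(0,0,\sigma)$ in probability under the normalized measure \eqref{model}. That measure is carried by $\cG$. Hence, by Lemma~\ref{lem:gauge}, with probability tending to one,
\begin{equation}\label{MLE}
	\frac{|a_N-a|}\lambda+\Big|\frac{\lambda_N}\lambda-1\Big|\le\frac C{\sqrt N}.
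\end{equation}
This gives the assertions of Theorem~\ref{thm:main} that precede (i). It also allows us to prove (i)--(iii) with $(a,\lambda)$ in place of $(a_N,\lambda_N)$.

We use two properties of $\varphi$. As $\lambda\to0$, $\varphi(l\lambda)/\varphi(\lambda)\to l^k$ locally uniformly in $l>0$. Also, $\varphi(l\lambda)\ge l\varphi(\lambda)$ when $l\ge1$ and $l\lambda$ is small.

\subsection{The regime $t_N\to\infty$}

Put $m=dt'/k$, and define the small number $\lambda_*$ by $NA\varphi(\lambda_*)=m$. On the set where $|a|\le N^{-1/2}$ and $1\le\lambda/\lambda_*\le1+1/m$, we have $Nh=m+o(m)$. By Lemmas~\ref{lem:cost} and~\ref{lem:R}, we can apply Lemma~\ref{lem:lower} along any sequence of points of this set, with events $F_N$ on which $\cR=o(m)$. Therefore $\Ex[DW]\ge e^{-m-o(m)}$ uniformly on the set, and
\begin{equation}\label{Z-lower}
	\cZ_N\ge N^{-d/2}\lambda_*^{km}e^{-m-o(m)}.
\end{equation}
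Since $\lambda_*\ge m/(AN)$ and $m=o(N)$, the right side is at least $e^{-o(N)}$.

Fix $\delta>0$ and write $\lambda=l\lambda_*$. Note that $N\eps^2=o(m)$. Within the neighbourhood given by Lemma~\ref{lem:local}(i), the set $\{|l-1|>\delta\}$ has mass at most
\[
	e^{o(m)}N^{-d/2}\lambda_*^{km}\int_{|l-1|>\delta}\exp\Big(m\Big[k\log l-(1-\vartheta)\frac{\varphi(l\lambda_*)}{\varphi(\lambda_*)}\Big]\Big)\frac{dl}l,
\]
where $l\lambda_*$ is restricted to be small. The function $k\log l-l^k$ attains its maximum $-1$ only at $l=1$. By the two properties of $\varphi$, the integral is at most $e^{-(1+c)m}$ when $\vartheta$ is small enough in terms of $\delta$. Comparing with \eqref{Z-lower}, we conclude that $\lambda/\lambda_*\to1$ in probability. This proves Theorem~\ref{thm:main}(i).

\subsection{The critical window, $t_N\to t\in(0,\infty)$}

Define $\lambda_*$ by $NA\varphi(\lambda_*)=1$, and write $a=u/\sqrt N$ and $\lambda=l\lambda_*$. In model (I) with $d=1$, and in model (II), put
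\[
	\nu(dx)=\frac{w_*(x)}{\pi A|x|^{2d}}\,dx.
\]
In the other cases, put $\nu=0$. Let
\[
	\zeta_N(f)=\sqrt N(\bra{L_N,f}-\bra{\sigma,f}),
\]
and let $\zeta$ be the centred Gaussian field with $\Var\zeta(f)=\Var_\sigma f$. For an orthonormal basis $\{\phi_{\ell j}\}_{\ell\ge1}$ of real spherical harmonics, the variables $\zeta_{\ell j}=\zeta(\phi_{\ell j})$ are independent and standard normal. Put
\begin{equation}\label{D-infty}
	D_\infty=J_\infty\one\{|\zeta(y)|\le2\}\exp\Big(\frac12\sum_{\ell\ge1}\sum_j\kappa_\ell(\zeta_{\ell j}^2-1)\Big).
\end{equation}
Here $\zeta(y)$ is the vector obtained by applying $\zeta$ to the coordinate functions. The series converges in $L^2$, because $K$ is square integrable.

\begin{lemma}\label{lem:pointwise}
Fix $(u,l)$. Let $f\in C(\Sp)$, and let $\psi\ge0$ be a bounded continuous function on $\R^d$ which vanishes near $0$. Then $0<\Ex D_\infty<\infty$, and
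\[
	\Ex\big[DWe^{i\zeta_N(f)-\sum_j\psi(x_j)}\big]\to e^{-\frac12u\cdot\Lambda u-l^k}\,e^{-l^k\bra{\nu,1-e^{-\psi}}}\,\Ex\big[D_\infty e^{i\zeta(f)}\big].
\]
\end{lemma}

\begin{proof}
Let $\rho=w/\bra{\sigma,w}$. By \eqref{product}, the left side equals
\[
	\bra{\sigma,w}^N\,\Ex_\rho\big[De^{-\cR}e^{i\zeta_N(f)-\sum_j\psi(x_j)}\big].
\]
By Lemma~\ref{lem:cost}, the first factor tends to $e^{-\frac12u\cdot\Lambda u-l^k}$, and
\[
	N\|\rho-1\|_2^2=O(1),\qquad\sqrt N\|\rho-1\|_1\to0.
\]
Since $\rho$ is bounded, $\bra{\sigma,\rho^q}\le1+C_q\|\rho-1\|_2^2$. So $\prod_i\rho(y_i)$ is bounded in every $L^q$, $q<\infty$. It follows that convergence in probability transfers from $\sigma^{\otimes N}$ to $\Prob_\rho$. It also follows, by Theorem~\ref{thm:sphere}(iii) and $N\eps^2\to0$, that $D$ is uniformly integrable under $\Prob_\rho$. By Lemma~\ref{lem:R}, $\cR\to0$ in probability.

We have $N\lambda^d\to l^k/A$ when $\nu\ne0$, and $N\lambda^d\to0$ otherwise. By dominated convergence,
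\[
	N\int(1-e^{-\psi})\,w_aU_{a,\lambda}\,dx\to l^k\bra{\nu,1-e^{-\psi}}.
\]
Expand the expectation for one particle to order $1/N$. The term linear in $f$ is $O(N^{-1/2}\|\rho-1\|_1)=o(1/N)$, and the term involving both $f$ and $\psi$ is $O(N^{-3/2})$. Hence
\[
	\Ex_\rho\big[e^{i\zeta_N(f)-\sum_j\psi(x_j)}\big]\to\exp\big(-\tfrac12\Var_\sigma f-l^k\bra{\nu,1-e^{-\psi}}\big).
\]
Thus, under $\Prob_\rho$, the field $\zeta_N$ and the particles away from $0$ converge jointly to $\zeta$ and an independent Poisson process with intensity $l^k\nu$.

It remains to find the limit of $D$. By the addition theorem for spherical harmonics, the part of $H$ coming from degrees at most $L$ is exactly
\[
	\frac12\sum_{\ell\le L}\sum_j\kappa_\ell(\zeta_N(\phi_{\ell j})^2-1).
\]
Under $\sigma^{\otimes N}$, the rest has second moment at most $\frac12\sum_{\ell>L}\sum_j\kappa_\ell^2$, uniformly in $N$. Also $\eps\sum_iK(y_i,\mathbf n)\to0$ and $\one_\cG(J-J_\infty)\to0$ in probability, and $\cG=\{|\zeta_N(y)|\le2\}$. Therefore $D\dto D_\infty$ under $\Prob_\rho$, jointly with the other variables. Uniform integrability completes the proof.
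\end{proof}

In the variables $(u,l)$, the factor $\lambda^{dt'-1}da\,d\lambda$ becomes $N^{-d/2}\lambda_*^{dt'}\,l^{dt'-1}du\,dl$. The constant in front is at least $N^{-C}$, so Lemma~\ref{lem:local}(ii) allows us to restrict $(a,\lambda)$ to a small neighbourhood of $(0,0)$. There, Lemma~\ref{lem:local}(i) gives $\Ex[DW]\le C\exp(-\frac14u\cdot\Lambda u-\frac12l)$. Dominated convergence and Lemma~\ref{lem:pointwise} show that $\cZ_NN^{d/2}\lambda_*^{-dt'}$ has a positive finite limit. They also show that, for bounded continuous $F$, the mean of $F(u,l)e^{i\zeta_N(f)-\sum_j\psi(x_j)}$ under the normalized measure \eqref{model} converges to
\begin{equation}\label{joint}
	\frac{\iint F(u,l)\,e^{-l^k\bra{\nu,1-e^{-\psi}}}\,l^{dt-1}e^{-\frac12u\cdot\Lambda u-l^k}du\,dl}{\iint l^{dt-1}e^{-\frac12u\cdot\Lambda u-l^k}du\,dl}\times\frac{\Ex[D_\infty e^{i\zeta(f)}]}{\Ex[D_\infty]}.
\end{equation}
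In the first factor, $u$ has law $\Normal(0,\Lambda^{-1})$, and $\Gamma=l^k$ is an independent gamma variable with shape $dt/k$. The term involving $\psi$ is the Laplace functional of a Poisson process with intensity $\Gamma\nu$. If $\nu=0$, choose $\psi=1$ on $\{|x|\ge r\}$ to see that this set contains no particle, with probability tending to one. Since $NA\varphi(l\lambda_*)\to l^k$ locally uniformly, the proof of Theorem~\ref{thm:main} is complete.

\begin{proof}[Proof of Corollary~{\rm\ref{cor:Laguerre}}]
The ensemble \eqref{bLE} is model (I) with $w_*(x)=(x/\alpha)^\alpha e^{\alpha-x}\one_{\{x>0\}}$, $x_0=\alpha$ and $\Lambda=1/\alpha$. Integration by parts gives
\[
	\pi A=-\int_0^\infty\frac{w_*'(x)}{x-\alpha}\,dx=\int_0^\infty\frac{w_*(x)}x\,dx=\Gamma(\alpha)\,\alpha^{-\alpha}e^\alpha.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:examples}
\begin{itemize}
\item[(i)] For the unit disc, in complex notation, $\gamma(x,x')=\log|1-x\overline{x'}|$. Thus $x_0=0$, $\Lambda=4\,\mathrm{Id}$, $w_*=\one_\Omega$ and $A=1$. Moreover,
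\[
	\iint\gamma(x,x')\varrho(x)\varrho(x')\,dx\,dx'=-\sum_{n\ge1}\frac1n\Big|\int x^n\varrho(x)\,dx\Big|^2\le0=R(0).
\]
By Lemma~\ref{lem:HLS}, the right side of \eqref{deficit} is strictly positive for compactly supported $\varrho$. So \eqref{first-kind} holds. For vortices in the disc at $\beta=-4/(N+t)$, the variable $N\lambda_N^2$ therefore converges to a gamma variable with shape $t$.

\item[(ii)] The constant in Corollary~\ref{cor:Laguerre} can be checked against a formal calculation with $B_{\alpha,c}$, which is not used in the proofs. As $c\downarrow-1$, the first row of $B_{\alpha,c}B_{\alpha,c}^t$ has diagonal entry close to $\alpha$ and squared off-diagonal entry close to $\alpha(c+1)$. The rest of the matrix tends to the Jacobi matrix of the density $g(x)=x^\alpha e^{-x}/\Gamma(\alpha+1)$. This suggests a Cauchy peak of width $\pi\alpha(c+1)g(\alpha)=(c+1)/A$. With $c+1\sim t/N$, it agrees with the mean of the gamma limit.
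\end{itemize}
\end{remark}

\section{Gaussian fluctuations around the limit}

The fluctuations of $L_N$ can be read from \eqref{joint}. We only have to pass from the auxiliary parameters $(a,\lambda)$ to the centre and the width.

\begin{proof}[Proof of Theorem~{\rm\ref{thm:CLT}}]
Since $(a_N,\lambda_N)$ is a critical point of $b_x$, formula \eqref{Busemann} gives $\bra{\hat L_N,f_1\circ\Pi}=0$. So we may assume that $f_1=0$.

Under the normalized weight \eqref{D-infty}, the variables $\zeta_{\ell j}$ with $\ell\ge2$ are independent, with laws $\Normal(0,(1-\kappa_\ell)^{-1})$. Indeed, the weight factorizes, and the indicator involves only degree one. By \eqref{joint},
\[
	\zeta_N(f)\dto\Normal\Big(0,\ \sum_{\ell\ge2}\frac{\|f_\ell\|_2^2}{1-\kappa_\ell}\Big),
\]
jointly with, and independently of, the limits in Theorem~\ref{thm:main}.

For $v=(v',v'')\in\R^d\times\R$ near zero, let $T_v$ be the M\"obius transformation of $\Sp$ induced by $z\mapsto(z-v')/(1+v'')$. Then
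\[
	\bra{\hat L_N,f\circ\Pi}=\bra{L_N,f\circ T_v},\qquad v=\Big(\frac{a_N-a}\lambda,\ \frac{\lambda_N}\lambda-1\Big).
\]
By \eqref{MLE}, $|v|\le CN^{-1/2}$ with probability tending to one. The map $(v,y)\mapsto T_vy$ is smooth, so
\[
	f\circ T_v=f+v\cdot Xf+o(|v|)\quad\text{uniformly on }\Sp,
\]
for a continuous vector-valued function $Xf$. The image of $\sigma$ under $T_v$ corresponds to the density $U_{-v'/(1+v''),\,1/(1+v'')}$. By \eqref{Busemann}, its logarithmic derivative at $v=0$ is $-d$ times the vector $y$. Hence
\[
	\bra{\sigma,Xf}=-d\int yf(y)\,\sigma(dy)=0.
\]
Since $L_N\to\sigma$, it follows that $\bra{L_N,Xf}\to0$ in probability. Therefore
\[
	\sqrt N\big(\bra{\hat L_N,f\circ\Pi}-\bra{\sigma,f}\big)-\zeta_N(f)\to0
\]
in probability, which proves the theorem.
\end{proof}

\begin{remark}
The limiting variance does not depend on $V$, $\Omega$ or $t$. Compared with independent points, the attraction multiplies the variance in degree $\ell\ge2$ by $\ell/(\ell-1)$ when $d=1$, and by $\ell(\ell+1)/((\ell-1)(\ell+2))$ when $d=2$. The same formulae are infinite for $\ell=1$. Those $d+1$ modes are the centre and the width, whose laws are given by Theorem~\ref{thm:main}.
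\end{remark}

\end{document}
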